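\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Of}{\mathcal{O}_f}
\newcommand{\Os}{\mathcal{O}_s}
\newcommand{\Reg}{\mathsf{R}}
\DeclareMathOperator{\vol}{vol}

\title{Bounded Regret in Mixed Optimization Takes $\Theta(\ln T)$ Full Gradients,\\ and $\Theta(\sqrt{\ln T})$ in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mixed optimization model of Mahdavi and Jin, an average of smooth convex losses is minimized using $T$ random losses and $m$ full gradients. If only the last solution is judged, $O(\ln\ln T)$ full gradients are known to give an error close to $1/T$. We charge the learner for all $T$ rounds and ask how its regret depends on $m$. In high dimension, for $m$ up to a small multiple of $\ln T$, the minimax regret is of order
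$T^{1/(m+1)}/\min\{m,\,(\ln T)/m\}$.
Thus $\Theta(\ln T)$ full gradients are necessary and sufficient for a regret that does not grow with $T$. In dimension $d\le \ln T/(\ln\ln T)^2$, this number drops to $\Theta(\sqrt{d\ln T})$. The lower bounds hold for randomized learners that see each sampled loss in full and choose adaptively when and where to request full gradients.
\end{abstract}

\section{Introduction}

Training a model with a smooth convex loss, such as the square or the logistic loss, leads to the problem
\begin{equation}\label{eq:prob}
\min_{w\in\W}\; G(w):=\frac1n\sum_{i=1}^n g_i(w),
\end{equation}
where $\W\subset\R^d$ is a compact convex set and $n$ may be arbitrarily large. Mahdavi and Jin~\cite{mj} (see also~\cite{mzj}) proposed to count two kinds of access to~\eqref{eq:prob} separately, and called the resulting model \textbf{mixed optimization}:
\begin{itemize}
\item the cheap oracle $\Os$ reveals a uniformly random loss function $g_i$;
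\item the expensive oracle $\Of$ reveals $\nabla G(w)$ at a chosen point $w\in\W$.
\end{itemize}
Their method, \textsc{MixedGrad}, calls $\Of$ at geometrically spaced times, aiming at error $O(1/T)$ from $T$ cheap calls and $O(\ln T)$ expensive ones. Later work makes this schedule look wasteful: by~\cite[Theorem 1]{vrada}, $O(\ln\ln T)$ expensive calls already give a final error of $O(\ln\ln T/T)$.

These guarantees concern one solution, delivered at the end. A model is often in use while it is being trained, and then each random loss is also a cost to be paid. The natural measure is the regret $\sum_{t\le T}(G(w_t)-\min_\W G)$. Stochastic gradient descent (SGD) with bounded variance has regret $O(\sqrt T)$. Gradient descent (GD) has regret bounded independently of $T$, but calls $\Of$ in every round. This suggests a question that, to our knowledge, has not been studied:
\begin{quote}
\emph{How does the regret depend on the number of full gradients, and how many are needed to keep it bounded?}
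\end{quote}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Method} & \textbf{Dimension} & \textbf{Calls to $\Of$} & \textbf{Regret}\\
\hline\hline
SGD (bounded variance) & any & $0$ & $O(\sqrt T)$\\ \hline
GD & any & $T$ & $O(1)$\\ \hline\hline
Mixed, Theorem~\ref{thm:high} & $d\ge Cm\ln(2m)$ & $1\le m\le c\ln T$ & $\Theta\big(T^{\frac1{m+1}}/\min\{m,\frac{\ln T}{m}\}\big)$\\ \hline
Mixed, Corollary~\ref{cor} & $d\ge\ln T$ & $\Theta(\ln T)$ & $O(1)$\\ \hline
Mixed, Corollary~\ref{cor} & $d\le \ln T/(\ln\ln T)^2$ & $\Theta(\sqrt{d\ln T})$ & $O(1)$\\ \hline
\end{tabular}
\caption{Regret over $T$ rounds for smooth convex losses. The last three rows are proved here.}
\label{tab}
\end{table}

Table~\ref{tab} gives the answers. In high dimension we determine the minimax regret up to absolute constants. With one, two and three full gradients it is of order $T^{1/2}$, $T^{1/3}$ and $T^{1/4}$, and it becomes bounded at $m=\Theta(\ln T)$. So the budget of \textsc{MixedGrad} is the right one when every round counts. In any fixed dimension, however, $\Theta(\sqrt{\ln T})$ calls are necessary and sufficient. There a full gradient can serve both as a control variate and as a cutting plane, and the cuts make the later control variates last longer.

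\paragraph{Outline} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:alg} presents two algorithms and the main theorems, which are proved in Section~\ref{sec:analysis}. Section~\ref{sec:concl} lists what remains open. The appendices prove the lemmas.

\section{Related Work}\label{sec:related}

\paragraph{Mixed Optimization and Variance Reduction} The corrected gradient that we use is that of \textsc{MixedGrad}~\cite{mj} and SVRG~\cite{svrg}, and its variance bound is from~\cite{svrg,xz}. Combining it with a decreasing $\ell_2$ regularizer is the idea of~\cite{mj}, although we use none of the analysis there. SVRG$^{++}$~\cite{svrgpp} has final error $O(1/T)$ with doubling epochs. Summing the per-epoch inequalities of such a method, with a suitable step size and growth factor, gives regret $O(T^{1/(m+1)})$, and we do not count that weaker upper bound as a contribution. VRADA~\cite{vrada} and RECAPP~\cite{recapp} reach accuracy $1/n$ in $O(\ln\ln n)$ passes. Lower bounds for finite sums, such as~\cite{ws,adjl}, concern the final error as a function of the total number of component queries.

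\paragraph{Regret with Limited Help} In adversarial online linear optimization on the ball, about $\sqrt T$ hints on upcoming losses are needed for logarithmic regret~\cite{hints}. In batched bandits, $\ln\ln T$ batches suffice for the minimax regret, while nearly $\ln T$ are needed for the gap-dependent regret~\cite{perchet,gao}. That is the closest analogue we know to the contrast between final error and regret, but it limits the adaptivity of the learner. Our learner may change its solution in every round.

\paragraph{Techniques} Randomly offsetting a geometric schedule is a classical device in online search~\cite{krt}. Our second algorithm combines minimization over small balls~\cite{ball}, accuracy certificates built from stochastic gradients~\cite{lns}, and the volume of an inflated localization set as a potential~\cite{lls,gollapudi}. Smoothing a maximum of simple functions to obtain hard instances follows~\cite{gn}.

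\section{Preliminaries}\label{sec:prelim}

The domain $\W$ lies in a Euclidean ball of radius $R$. Each $g_i:\R^d\to\R$ is convex and $\beta$-smooth, meaning that its gradient is $\beta$-Lipschitz. As in~\cite{mj}, no bound on the gradients or on their variance is assumed. We fix a minimizer $w_*$ of~\eqref{eq:prob} and write $\Delta(w)=G(w)-G(w_*)$. For compact convex $S\subseteq\W$, let $\Delta_S(w)=G(w)-\min_S G$. The letters $c,C$ denote positive absolute constants.

\begin{definition}[Minimax regret]
In round $t=1,\dots,T$, the learner may call $\Of$ any number of times, then plays $w_t\in\W$, and then receives an independent loss function from $\Os$. It may be randomized, it knows $\W,\beta,m,T$, and it makes at most $m\geq1$ calls to $\Of$ in total. We set
\[
\Reg_d(m,T)=\sup_{\W\subset\R^d}\ \inf_{\text{learner}}\ \sup_{n,\,g_1,\dots,g_n}\ \frac1{\beta R^2}\,\E\sum_{t=1}^T\Delta(w_t).
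\]
\end{definition}

By scaling, this quantity does not depend on $\beta$ or $R$. For the upper bounds we assume that $\beta=1$, $0\in\W$ and $\operatorname{diam}\W\le1$. Convexity and smoothness then give, for all $x,y,u$,
\begin{equation}\label{eq:lin}
G(x)-G(u)\le\ip{\nabla G(x)}{x-u}\le\ip{\nabla G(y)}{x-u}+\|x-y\|\,\|x-u\|.
\end{equation}
An \emph{anchor} is a point $y\in\W$ at which $\Of$ has been called. A \emph{corrected step} on $S$, with a fresh random loss $g$ and step size $\eta$, moves $z\in S$ to
\[
z^+=\Pi_S(z-\eta v),\qquad v=\nabla g(z)-\nabla g(y)+\nabla G(y),
\]
where $\Pi_S$ is the Euclidean projection. Its noise $\zeta=v-\nabla G(z)$ has mean zero. The following facts are standard.

\begin{lemma}\label{lem:basic}
We have $\|\zeta\|\le2\|z-y\|$ and $\E\|\zeta\|^2\le4(\Delta(z)+\min\{\Delta(y),1\})$. If $y\in S$, then also $\E\|\zeta\|^2\le4(\Delta_S(z)+\Delta_S(y))$. For $\eta\le1/2$ and every $u\in S$,
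\begin{equation}\label{eq:step}
G(z^+)-G(z)+\ip{v}{z-u}\le\frac{\|z-u\|^2-\|z^+-u\|^2}{2\eta}+\eta\|\zeta\|^2.
\end{equation}
\end{lemma}

\section{Mixed Optimization with Small Regret}\label{sec:alg}

\subsection{A dimension-free algorithm}

The subroutine $\textsc{Fit}(y,N,\eta)$ uses an anchor $y$ and $2N$ fresh losses. Let $\widehat G$ be the average of the first $N$ of them, and let $\lambda=1/(\eta N)$. The subroutine computes the minimizer $z_1$ over $\W$ of
\[
\widehat F(w)=\widehat G(w)+\ip{\nabla G(y)-\nabla\widehat G(y)}{w}+\frac\lambda2\|w\|^2 .
\]
From $z_1$ it makes $N$ corrected steps on $\W$ of size $\eta$ with the other losses, and it returns the average of $z_2,\dots,z_{N+1}$.

Algorithm~\ref{alg:shift} refits its solution whenever the time doubles, and renews its anchor after every $L$ doublings. The renewal times are shifted at random. This helps because a fixed objective can have a large regularization bias at only a few scales of $\lambda$.

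\begin{algorithm}[ht]
\caption{\textsc{ShiftGrad}}\label{alg:shift}
\begin{algorithmic}[1]
\STATE Set $L=\big\lceil\lceil\log_2T\rceil/(m+1)\big\rceil+2$, $M=\min\{m,\lfloor L/2\rfloor\}$ and $h_a=7+\lceil(L+a)/2\rceil$.
\STATE Draw $\tau$ uniformly from $\{M,\dots,2M-1\}$ and set $i_k=kL-\tau$.
\STATE Call $\Of$ at $y_1=0$. For $-1\le i\le i_1$, let $x_i$ minimize $\ip{\nabla G(0)}{\cdot}$ over $\W$.
\STATE Split the rounds into batches $i=0,1,\dots$ of length $2^{i+1}$. Play $x_{i-1}$ throughout batch $i$.
\FOR{$k=1,\dots,m$}
\FOR{$a=1,\dots,L$}
\STATE When batch $i=i_k+a$ ends, compute $x_i=\textsc{Fit}(y_k,2^i,2^{-h_a})$ from its losses.
\ENDFOR
\STATE If $k<m$, call $\Of$ at $y_{k+1}=x_{i_{k+1}}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:high}
Let $m\ge1$, $T\ge2$ and $\mu=\min\{m,\,1+(\ln T)/m\}$. In every dimension, \textsc{ShiftGrad} gives
\[
\Reg_d(m,T)\le C\,\frac{T^{1/(m+1)}}{\mu}.
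\]
Conversely, if $T\ge C^m$ and $d\ge Cm\ln(2m)$, then $\Reg_d(m,T)\ge c\,T^{1/(m+1)}/\mu$.
\end{thm}

\subsection{An algorithm for low dimension}

On a set of diameter $2r\ll1$, corrected gradients with a local anchor have very little noise. We use them to examine one small set at a time. Each examination either produces a much better solution or cuts off part of the domain. There can be only $O(d\ln(1/r))$ cuts in the whole game, and each better solution lets the time grow by a power of $1/r$. The number of full gradients is therefore about $d\ln(1/r)+\ln T/\ln(1/r)$, which is of order $\sqrt{d\ln T}$ for the best $r$.

Let $S\subseteq\W$ be compact and convex with diameter at most $2r$. The subroutine $\textsc{Run}(S,y,N)$ starts at a minimizer $z_1$ of $\ip{\nabla G(y)}{\cdot}$ over $S$ and makes $N$ corrected steps on $S$ of size $r$, with directions $v_1,\dots,v_N$. It returns a point and an affine function,
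\[
\bar z=\frac1N\sum_{t=1}^Nz_t,\qquad \Gamma(u)=\frac1N\sum_{t=1}^N\ip{v_t}{z_t-u}.
\]
The subroutine $\textsc{Trial}(S,y,N)$ takes the point $y'$ returned by $\textsc{Run}(S,y,N)$, calls $\Of$ at $y'$, and returns the output $(x,\Gamma)$ of $\textsc{Run}(S,y',N)$. It uses $2N$ fresh losses.

Before the first round we use a \emph{sample-free trial}. It calls $\Of$ at any $y'\in S$ and returns a minimizer $x$ of $\ip{\nabla G(y')}{\cdot}$ over $S$, together with $\Gamma(u)=\ip{\nabla G(y')}{x-u}$.

In Algorithm~\ref{alg:cut}, $\K_r$ is the set of points within distance $r$ of $\K$. The algorithm computes exact centroids and volumes; we count only oracle calls.

\begin{algorithm}[ht]
\caption{\textsc{CutGrad}}\label{alg:cut}
\begin{algorithmic}[1]
\STATE Set $r=2e^{-m/(20d)}$, $\alpha=300\sqrt r$, $\rho=\lceil e^{m/(200d)}\rceil$ and $\Lambda=\ln(10mT)+m/d$.
\STATE Call $\Of$ at $0$. Set $\K=\W_0:=\{u\in\W:\ip{\nabla G(0)}{u}\le1+\min_{w\in\W}\ip{\nabla G(0)}{w}\}$.
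\FOR{$k=0,1,\dots,P:=\lceil\ln T/\ln\rho\rceil$}
\STATE Set $N_k=\rho^k$ and $\epsilon_k=2\Lambda/N_k$.
\STATE If $k\ge1$, play $y_{k-1}$ for $2mN_k$ rounds and store the losses for the trials below.
\REPEAT
\STATE Let $S$ be the set of points of $\K$ within distance $r$ of the centroid of $\K_r$.
\STATE Get $(x,\Gamma)$ from $\textsc{Trial}(S,y_{k-1},N_k)$, or from a sample-free trial if $k=0$.
\STATE Replace $\K$ by $\{u\in\K:\Gamma(u)\ge-\alpha\epsilon_k\}$.
\UNTIL{this replacement leaves more than $3/4$ of the volume of $\K_r$}
\STATE Call $\Of$ at $y_k=x$.
\ENDFOR
\end{algorithmic}
If $\K$ becomes empty or the budget $m$ would be exceeded, play any point of $\W_0$ from then on.
\end{algorithm}

\begin{thm}\label{thm:low}
Let $d,m\ge1$ and $T\ge2$.
\begin{itemize}
\item[(a)] If $m\le c\min\{\ln T,\sqrt{d\ln T}\}$, then $\Reg_d(m,T)\ge T^{c/m}$.
\item[(b)] If $m\ge C\big(\sqrt{d\ln T}+d\ln(2d)\big)$, then \textsc{CutGrad} gives $\Reg_d(m,T)\le e^{-cm/d}$.
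\end{itemize}
\end{thm}

For fixed $d$, multiplying $m$ by a constant therefore takes the regret from $e^{\Omega(\sqrt{\ln T})}$ down to $e^{-\Omega(\sqrt{\ln T})}$. Theorem~\ref{thm:low}, together with Theorem~\ref{thm:high} for $m=\lceil\ln T\rceil$, gives the following.

\begin{cor}\label{cor}
Fix a sufficiently large constant $B$, and let $m_d(T)$ be the least $m$ with $\Reg_d(m,T)\le B$. There is $c_B>0$ such that, for all $d\ge1$ and $T\ge2$,
\[
c_B\min\{\ln T,\ \sqrt{d\ln T}\}\ \le\ m_d(T)\ \le\ C\min\{\ln T,\ \sqrt{d\ln T}+d\ln(2d)\}.
\]
\end{cor}

The two sides agree up to constants unless $\ln T/(\ln\ln T)^2<d<\ln T$. In that window they differ by a factor $O(\sqrt{\ln\ln T})$ at most. Theorem~\ref{thm:low}(a) also shows that a dimension-free guarantee $\E\Delta(w_t)=O(\beta R^2/t)$ for all $t\le T$ requires $\Omega(\ln T/\ln\ln T)$ full gradients, since such a guarantee implies regret $O(\beta R^2\ln T)$.

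\section{Regret Analysis}\label{sec:analysis}

We first prove the two upper bounds and then derive both lower bounds from one construction. In the upper bounds we let the algorithms continue past round $T$, which can only increase the regret.

\subsection{Proof of the upper bound in Theorem~\ref{thm:high}}

\begin{lemma}\label{lem:fit}
Let $\eta\le1/8$, $\lambda=1/(\eta N)$, and let $u$ minimize $G+\frac\lambda2\|\cdot\|^2$ over $\W$. The output $x$ of $\textsc{Fit}(y,N,\eta)$ satisfies
\[
\E\Delta(x)\le5\Delta(u)+18\eta\min\{\Delta(y),1\}+4/N^2 .
\]
\end{lemma}

For $s\in\mathbb Z$, let $u_s$ minimize $2^s\Delta(w)+\frac12\|w\|^2$ over $\W$, and let $\Psi_s\in[0,\frac12]$ be the minimum value. Put $\omega_s=2^s\Delta(u_s)$. Using $u_s$ as a candidate for $\Psi_{s-1}$ gives $\Psi_{s-1}\le\Psi_s-\omega_s/2$. Hence
\begin{equation}\label{eq:omega}
\sum_{s\in\mathbb Z}\omega_s\le1 .
\end{equation}

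The schedule has $i_1\ge1$ and $i_{m+1}\ge\log_2T$, so it covers all $T$ rounds. Let $X_{i_1}=2^{i_1}$, and let $X_i=2^i\,\E[\Delta(x_i)\mid\tau]$ for $i_1<i\le i_{m+1}$. For $i=i_k+a$, Lemma~\ref{lem:fit} applies with $u=u_{i-h_a}$ and gives
\[
X_i\le5\cdot2^{h_a}\omega_{i-h_a}+18\cdot2^{a-h_a}X_{i_k}+4\cdot2^{-i}.
\]
We have $\sum_{a=1}^L18\cdot2^{a-h_a}\le\frac{18}{128}(1-2^{-1/2})^{-1}<\frac12$. Summing over $k$ and $a$ and rearranging, we get
\[
\sum_{i>i_1}X_i\le10\sum_{a=1}^L2^{h_a}\sum_{k=1}^m\omega_{kL-\tau+a-h_a}+2^{i_1}+8 .
\]
The integers $kL-\tau$ are distinct as $k$ and $\tau$ vary, and the $\omega_s$ do not depend on $\tau$. By~\eqref{eq:omega}, the inner sum therefore has expectation at most $1/M$. Also $\sum_a2^{h_a}\le C2^L$ and $2^{i_1}\le2^{L-M}\le2^L/M$. Thus $\E\sum_{i>i_1}X_i\le C2^L/M$.

By~\eqref{eq:lin}, $\Delta(x_i)\le1$ for $i\le i_1$, so batches $0,\dots,i_1+1$ cost at most $2^{i_1+3}$. For $i>i_1$, batch $i+1$ costs $4X_i$ in conditional expectation. The expected regret is thus at most $C2^L/M$. The bound follows from $2^L\le16\,T^{1/(m+1)}$ and $M\ge c\mu$. \qed

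\subsection{Proof of Theorem~\ref{thm:low}(b)}

The first lemma says that $\Gamma$ is an accurate certificate. The second turns such a certificate into a cut or a good solution.

\begin{lemma}\label{lem:trial}
Let $r\le1/24$, $\alpha=300\sqrt r$, $\Lambda\ge1$ and $\epsilon=2\Lambda/N$, and suppose that $\Delta(y)\le1/N$. With probability at least $1-5e^{-\Lambda}$, the output of $\textsc{Trial}(S,y,N)$ satisfies
\begin{equation}\label{eq:good}
\Delta(x)-\Gamma(w_*)\le\alpha(\Delta(x)+\epsilon)\qquad\text{and}\qquad\max_S\Gamma\le\alpha(\Delta(x)+\epsilon).
\end{equation}
A sample-free trial always satisfies~\eqref{eq:good} with $\epsilon=2\Lambda$.
\end{lemma}

\begin{lemma}\label{lem:cut}
Let $\K\ni w_*$ be compact and convex, let $S$ be as in Algorithm~\ref{alg:cut}, and suppose that~\eqref{eq:good} holds with $\alpha\le1/(40d)$. Then $\K'=\{u\in\K:\Gamma(u)\ge-\alpha\epsilon\}$ contains $w_*$, and
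\[
\vol(\K'_r)\le\tfrac34\vol(\K_r)\qquad\text{or}\qquad\Delta(x)\le80d\alpha\epsilon .
\]
\end{lemma}

Put $\delta=160d\alpha\Lambda\rho$. When the constant $C$ in the hypothesis is large enough,
\begin{equation}\label{eq:par}
r\le1/24,\qquad P\le1+\frac{200d\ln T}{m}\le\frac m5,\qquad m^2\delta\le e^{-m/(100d)}.
\end{equation}
For the last inequality, note that $\alpha\rho\le900e^{-m/(50d)}$, and that $m^2d\Lambda=O(m^5)$ because $\ln T\le m^2$. Moreover, $\ln m=\ln d+\ln(m/d)$ is an arbitrarily small fraction of $m/d$ once $m/d\ge C\ln(2d)$ with $C$ large. In particular, $\delta\le1$ and $\alpha\le1/(40d)$.

Applying~\eqref{eq:lin} with $y=0$, $u=w_*$ and $x$ a minimizer of $\ip{\nabla G(0)}{\cdot}$ over $\W$ shows that $w_*\in\W_0$. Applying it with any $x\in\W_0$ shows that $\Delta\le2$ on $\W_0$. All played points lie in $\W_0$.

Call a trial \emph{good} if it satisfies~\eqref{eq:good}, and suppose that all trials so far have been good. By Lemma~\ref{lem:cut}, $w_*\in\K$, and every anchor $y_k$ produced so far satisfies
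\begin{equation}\label{eq:anchor}
\Delta(y_k)\le80d\alpha\epsilon_k=\delta/N_{k+1}.
\end{equation}
So Lemma~\ref{lem:trial} applies to the next trial, whose losses are independent of everything computed before it.

The set $\K_r$ contains a ball of radius $r$ and lies in a ball of radius $2$. Hence at most $d\ln(2/r)/\ln(4/3)\le m/5$ trials reduce its volume to $3/4$ or less. Each other trial ends an epoch. The number of calls to $\Of$ is therefore at most $1+m/5+2(P+1)\le m$, and the stored losses suffice.

With probability at least $1-5me^{-\Lambda}$, all trials are good. By~\eqref{eq:anchor} the regret is then at most $P\cdot2m\delta\le m^2\delta$. Otherwise the first $T$ rounds cost at most $2T$. By~\eqref{eq:par}, the expected regret is at most
\[
m^2\delta+10mTe^{-\Lambda}\le e^{-m/(100d)}+e^{-m/d}.
\]
Since $m/d$ is large, constant factors can be absorbed into the exponent. \qed

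\subsection{Proof of the lower bounds}

Both lower bounds are special cases of the next theorem.

\begin{thm}\label{thm:lb}
Let $1\le q\le d$ be a perfect square, let $J\ge2$ be an integer, and let $b=\min\{J,\lfloor d/q\rfloor\}$. If $\rho:=\lfloor T^{1/J}\rfloor\ge2000\sqrt q$, then
\[
\Reg_d(m,T)\ge c\;256^{-\lceil J/b\rceil}\,\rho\,\Big(1-e^{-q/32}-\frac mJ\Big).
\]
The hard domain is a Euclidean ball.
\end{thm}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:high}]
Take $J=m+\lceil m/\mu\rceil\le2m$, and let $q$ be the least square with $e^{-q/32}\le1/(4\mu)$. Then $q=O(\ln(2\mu))$ and $1-e^{-q/32}-m/J\ge1/(4\mu)$. The assumption on $d$ gives $b=J$. Since $T^{1/J}\ge e^{(\ln T)/(2m)}$ and $\mu\le1+(\ln T)/m$, the assumption $T\ge C^m$ gives $\rho\ge2000\sqrt q$.

If $\mu=m$, then $J=m+1$. Otherwise $\mu\ge(\ln T)/m$, and $(\frac1{m+1}-\frac1J)\ln T\le\frac{\ln T}{m\mu}\le1$. In both cases $\rho\ge T^{1/(m+1)}/(2e)$.
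\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}(a)]
Take $q=1$ and $J=66m$. Then $1-e^{-1/32}-m/J\ge1/66$ and $\lceil J/b\rceil\le1+J/d$. Also $\rho\ge2000$, because $m\le c\ln T$. So $\Reg_d(m,T)$ is at least an absolute constant times
\[
\exp\Big(\frac{\ln T}{66m}-\frac{366m}{d}\Big).
\]
This gives $\Reg_d(m,T)\ge T^{1/(200m)}$ when the constant in the hypothesis is small enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

We hide $w_*$ at the end of a random path in a tree of nested cells. The branch taken at depth $j$ cannot be identified from the samples for about $\rho^{j+1}$ rounds, and missing it costs about $\rho^{-j}$ per round. A full gradient says something about this branch only if it is requested inside the correct cell of depth $j$.

\paragraph{The tree.} Fix a set $\Cc\subseteq\{\pm q^{-1/2}\}^q$ with pairwise distances at least $1$ and $|\Cc|\ge e^{q/8}$. A greedy choice provides one, since a Hamming ball of radius $q/4$ holds at most a fraction $e^{-q/8}$ of the cube. The losses depend on only $qb$ coordinates, so we drop the others and write $w=(w^1,\dots,w^b)$ with blocks $w^i\in\R^q$.

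Assign \emph{steps} $j=1,2,\dots$ to the blocks cyclically. Let $E_j$ embed $\R^q$ as the block of step $j$, and let $a_j=16^{-\lceil j/b\rceil}$ be the length of that step. A node of depth $j\le J$ is a sequence $v\in\Cc^j$, and its center is $c_v=\sum_{l\le j}a_lE_lv_l$.

Let $\sigma_{j,i}$ be the length of the last of the steps $1,\dots,j$ assigned to block $i$, or $1$ if there is none. Then $\sigma_{j,i}\ge a_j$, and the block $i$ of step $j+1$ has $\sigma_{j,i}=16a_{j+1}$. Define $\|w\|_j=\max_i\|w^i\|/\sigma_{j,i}$. Since $\sum_{l\ge1}16^{-l}=1/15$, the following hold for a node $v$ of depth $j$.
\begin{itemize}
\item[(T1)] If $v'$ is a descendant of $v$, then $\|c_{v'}-c_v\|_j\le1/15$.
\item[(T2)] If $v'$ has depth $j$ and differs from $v$ in a step of block $i$, then $\|c^i_v-c^i_{v'}\|\ge\frac{13}{15}\sigma_{j,i}$. (Consider the first such step.)
\end{itemize}
The cell of $v$ is $U_v=\{w:\|w-c_v\|_j\le3/10\}$, except that the cell of the root is the whole space. By (T2), cells of equal depth are disjoint. The cell of a child lies in the cell of its parent, because only one block changes and $(1+\frac3{10})a_{j+1}\le\frac3{10}\cdot16a_{j+1}$.

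\paragraph{The losses.} Let $\kappa=10^{-3}$. The next lemma provides losses whose slope can be tilted independently in each cell.

\begin{lemma}\label{lem:loss}
Let $1\le j\le J$, and let $\xi=(\xi_v)$ assign a vector in the unit ball of $\R^q$ to each node of depth $j$. There are convex $4$-smooth functions $g=g_{j,\xi}$ such that, whenever $v$ has depth $j$, $\|u-c_v\|_j\le1/15$ and $w\notin U_v$:
\begin{itemize}
\item[(i)] $\nabla g(u)=2(c_v-\kappa a_{j+1}E_{j+1}\xi_v)$;
\item[(ii)] $g(w)-g(u)-\ip{\nabla g(u)}{w-u}\ge a_j^2/250$;
\item[(iii)] $\nabla g(w)$ does not depend on $\xi_v$.
\end{itemize}
\end{lemma}

For depth $0$ we use the linear loss $g_{0,\xi}(w)=-2\kappa\rho\,a_1\ip{E_1\xi_{\rm root}}{w}$. Put $\kappa_0=\kappa\rho$, and $\kappa_j=\kappa$ for $j\ge1$. Define
\[
p_j=\frac{\rho^{1-j}}4\ \ (1\le j\le J),\qquad p_0=1-\sum_{j=1}^Jp_j\ge\frac12,\qquad
\gamma_j=\frac1{\kappa_jp_j}\sum_{l=j+1}^Jp_l<\frac2{\kappa\rho}\le\frac1{\sqrt q}.
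\]
An instance is specified by a label $\theta_v\in\Cc$ for each node of depth less than $J$. To draw a loss $g_{j,\xi}$, first pick $j$ with probability $p_j$. If $j=J$, take $\xi=0$. Otherwise draw the $\xi_v$ independently from the $2q$ signed coordinate vectors $e$, with
\begin{equation}\label{eq:law}
\Pr[\xi_v=e]=\frac{1+q\gamma_j\ip{e}{\theta_v}}{2q},\qquad\text{so that}\qquad\E\xi_v=\gamma_j\theta_v .
\end{equation}
These probabilities are positive and rational. After repeating losses, the mean $G$ therefore has the form~\eqref{eq:prob}. By Lemma~\ref{lem:loss}(iii), $\nabla G(w)$ does not depend on $\theta_v$ unless $w\in U_v$.

\paragraph{The minimizer.} Let $v^0$ be the root and $v^{j+1}=(v^j,\theta_{v^j})$. Write $c_j$ and $U_j$ for the center and the cell of $v^j$, and let $w_*=c_J$. We take $\W$ to be the ball of radius $\sqrt b$ around the origin, which contains $w_*$. Thus $\beta R^2=4b\le4J$. By (T1), Lemma~\ref{lem:loss}(i) and summation by parts with $c_0=0$,
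\[
\tfrac12\nabla G(w_*)=\sum_{j=0}^Jp_jc_j-\sum_{j=0}^{J-1}\Big(\sum_{l>j}p_l\Big)(c_{j+1}-c_j)=0 .
\]
So $w_*$ is a minimizer, and $\Delta(w)$ is the mean of the nonnegative quantities $g(w)-g(w_*)-\ip{\nabla g(w_*)}{w-w_*}$. Lemma~\ref{lem:loss}(ii) gives
\begin{equation}\label{eq:gap}
\Delta(w)\ge\frac{a_J^2}{250}\sum_{j=0}^{J-1}p_{j+1}\,\mathbf 1\{w\notin U_{j+1}\}.
\end{equation}

\paragraph{What the learner can know.} Draw the labels independently and uniformly from $\Cc$. Let $A_j$ be the event that $\Of$ is called, at any time, at a point of $U_j\setminus U_{j+1}$. These sets are disjoint, so $\sum_j\Pr[A_j]\le m$. Put $T_j=\lceil\kappa^2\rho^{j+1}/16\rceil$, which is at most $T$ for $j<J$. We claim that
\begin{equation}\label{eq:guess}
\Pr[w_t\in U_{j+1}]\le e^{-q/32}+\Pr[A_j]\qquad\text{for all } j<J \text{ and } t\le T_j .
\end{equation}

Condition on the learner's coins and on the labels of depth less than $j$, which determine $v=v^j$. Condition also on all remaining labels except $\theta=\theta_v$, which stays uniform. Draw the first $t-1$ samples in advance, recording for each its depth and its $\xi$. Run the learner until it first submits a point of $U_v$ to $\Of$ or plays $w_t$, whichever comes first, and let $z$ be that point. The answers of $\Of$ before then do not depend on $\theta$. Hence $z$ is one fixed function of the samples, and the events $B_\theta=\{z\in U_{(v,\theta)}\}$ are disjoint.

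Let $P_\theta$ be the law of the samples. Let $Q$ be the same law with $\xi_v$ made uniform; it does not depend on $\theta$. By~\eqref{eq:law}, and since $p_j\le\rho^{1-j}/4$ holds for $j=0$ as well,
\[
\E_Q\Big(\frac{dP_\theta}{dQ}\Big)^2=(1+p_jq\gamma_j^2)^{t-1}\le\exp\Big(\frac{\kappa^2\rho^{j+1}}{16}\cdot\frac{\rho^{1-j}}4\cdot\frac{4q}{\kappa^2\rho^2}\Big)=e^{q/16}.
\]
Two applications of the Cauchy--Schwarz inequality give
\[
\frac1{|\Cc|}\sum_\theta P_\theta(B_\theta)\le\frac{e^{q/32}}{|\Cc|}\sum_\theta\sqrt{Q(B_\theta)}\le\frac{e^{q/32}}{\sqrt{|\Cc|}}\le e^{-q/32}.
\]
So $\Pr[z\in U_{j+1}]\le e^{-q/32}$. If $w_t\in U_{j+1}$ and $z\notin U_{j+1}$, then $z$ is a query in $U_j\setminus U_{j+1}$, and $A_j$ occurs. This proves~\eqref{eq:guess}.

Finally, $p_{j+1}T_j\ge\kappa^2\rho/64$. By~\eqref{eq:gap} and~\eqref{eq:guess},
\[
\E\sum_{t=1}^T\Delta(w_t)\ge\frac{a_J^2}{250}\sum_{j=0}^{J-1}p_{j+1}T_j\big(1-e^{-q/32}-\Pr[A_j]\big)_+
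\ge\frac{\kappa^2a_J^2\,\rho}{16000}\big(J(1-e^{-q/32})-m\big).
\]
Some fixed choice of labels is at least as bad as this average. Dividing by $\beta R^2\le4J$ and using $a_J^2=256^{-\lceil J/b\rceil}$ completes the proof. \qed

\section{Conclusions}\label{sec:concl}

When every round of mixed optimization is charged, bounded regret takes $\Theta(\ln T)$ full gradients in high dimension and $\Theta(\sqrt{d\ln T})$ in low dimension. Below the first threshold we found the high-dimensional minimax regret up to absolute constants.

Three questions remain. We do not know whether the term $d\ln(2d)$ in Theorem~\ref{thm:low}(b) can be removed, which would close the small window in Corollary~\ref{cor}. We have not determined how the high-dimensional regret decreases once $m$ exceeds $c\ln T$. It would also be useful to have a version of \textsc{CutGrad} that avoids centroids and does not store losses.

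\appendix

\section{Proof of Lemma~\ref{lem:basic}}

Smoothness gives $\|\zeta\|\le2\|z-y\|$ and $\E\|\zeta\|^2\le\E\|\nabla g(z)-\nabla g(y)\|^2\le1$. A convex $1$-smooth function on $\R^d$ satisfies
\[
\|\nabla g(w)-\nabla g(u)\|^2\le2\big(g(w)-g(u)-\ip{\nabla g(u)}{w-u}\big).
\]
If $u$ minimizes $G$ over $S$ and $w\in S$, then $\ip{\nabla G(u)}{w-u}\ge0$, so the right side has mean at most $2\Delta_S(w)$. Using this for $w=z$ and $w=y$ gives $\E\|\zeta\|^2\le4(\Delta_S(z)+\Delta_S(y))$ when $y\in S$. The same argument on $\W$, together with $\E\|\zeta\|^2\le1$, gives the other variance bound.

Let $s=\|z^+-z\|$. The projection inequality and smoothness give
\[
\ip{v}{z^+-u}\le\frac{\|z-u\|^2-\|z^+-u\|^2-s^2}{2\eta},\qquad
G(z^+)-G(z)+\ip{v}{z-z^+}\le\|\zeta\|s+\frac{s^2}2 .
\]
Adding these yields~\eqref{eq:step}, because $\|\zeta\|s+\frac{s^2}2-\frac{s^2}{2\eta}\le\|\zeta\|s-\frac{s^2}{4\eta}\le\eta\|\zeta\|^2$. \qed

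\section{Proof of Lemma~\ref{lem:fit}}

Let $F=G+\frac\lambda2\|\cdot\|^2$, $Y=\min\{\Delta(y),1\}$ and $V=\Delta(u)+Y$. The vector $\bar\zeta=\nabla\widehat F(u)-\nabla F(u)$ is an average of $N$ independent noises at $u$. By Lemma~\ref{lem:basic}, $\E\|\bar\zeta\|^2\le4V/N$. The optimality of $z_1$ and the strong convexity of $\widehat F$ give $\ip{\nabla\widehat F(u)}{z_1-u}+\lambda\|z_1-u\|^2\le0$, and hence
\[
\ip{\nabla F(u)}{z_1-u}+\lambda\|z_1-u\|^2\le\|\bar\zeta\|\,\|z_1-u\| .
\]
The first term is nonnegative, so $\|z_1-u\|\le\|\bar\zeta\|/\lambda$. Since $F$ is $(1+\lambda)$-smooth, the same display gives $F(z_1)-F(u)\le\|\bar\zeta\|^2(\frac1\lambda+\frac1{2\lambda^2})$. Substituting $1/\lambda=\eta N$ and using $\|u\|\le1$, we obtain
\begin{equation}\label{eq:start}
\E\|z_1-u\|^2\le4V\eta^2N,\qquad\E\Delta(z_1)\le\Delta(u)+\frac1{2\eta N}+4V\eta+2V\eta^2N .
\end{equation}

Now average~\eqref{eq:step} over the $N$ steps, using $\E\ip{v_t}{z_t-u}\ge\E G(z_t)-G(u)$ and the variance bound. With $A=\frac1N\sum_{t=2}^{N+1}\E\Delta(z_t)$, this gives
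\[
A\le\Delta(u)+\frac{\E\|z_1-u\|^2}{2\eta N}+4\eta\Big(A+\frac{\E\Delta(z_1)}N+Y\Big)
\le\Delta(u)+\frac A2+9\eta V+\frac2{N^2}.
\]
The second inequality uses~\eqref{eq:start} and $\eta\le1/8$. Therefore $\E\Delta(x)\le A\le5\Delta(u)+18\eta Y+4/N^2$. \qed

\section{Proofs of Lemmas~\ref{lem:trial} and~\ref{lem:cut}}

We use a standard form of Freedman's inequality. Let $Z_1,\dots,Z_N$ be martingale differences, let $\E_t$ denote expectation given the past, and let $\nu>0$ be a constant with $\nu|Z_t|\le1$. Then, with probability at least $1-e^{-\Lambda}$,
\begin{equation}\label{eq:freed}
\sum_tZ_t\le\nu\sum_t\E_tZ_t^2+\Lambda/\nu .
\end{equation}
Indeed, $e^x\le1+x+x^2$ for $x\le1$, so $\exp(\sum_t(\nu Z_t-\nu^2\E_tZ_t^2))$ has mean at most $1$, and Markov's inequality applies.

\begin{proof}[Proof of Lemma~\ref{lem:trial}]
For a sample-free trial, $\max_S\Gamma=0$, and~\eqref{eq:lin} gives $\Delta(x)-\Gamma(w_*)\le2r\le\alpha\epsilon$.

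Next consider one execution of \textsc{Run} in which $\E_t\|\zeta_t\|^2\le4(\Delta_S(z_t)+V)$, for a number $V$ determined before it starts. Let $A=\frac1N\sum_{t\le N}\Delta_S(z_t)$. By~\eqref{eq:lin}, $\Delta_S(z_1)\le2r$. Summing~\eqref{eq:step} with $\eta=r$ therefore gives
\[
N\max_S\Gamma\le4r+r\sum_t\|\zeta_t\|^2 .
\]
Since $\|\zeta_t\|^2\le4$, we may apply~\eqref{eq:freed} to $\|\zeta_t\|^2-\E_t\|\zeta_t\|^2$ with $\nu=1/4$. This gives $\sum_t\|\zeta_t\|^2\le8N(A+V)+4\Lambda$, and so $\max_S\Gamma\le8r(A+V+\Lambda/N)$.

Let $u$ minimize $G$ over $S$. Convexity gives $A\le\Gamma(u)+\frac1N\sum_t\ip{\zeta_t}{u-z_t}$. By~\eqref{eq:freed} with $\nu=1/(4r)$, the last term is at most $4r(A+V+\Lambda/N)$. Hence $A\le12r(A+V+\Lambda/N)$. As $r\le1/24$, we conclude that with probability at least $1-2e^{-\Lambda}$,
\begin{equation}\label{eq:run}
\Delta_S(\bar z)\le A\le24r(V+\Lambda/N),\qquad\max_S\Gamma\le16r(V+\Lambda/N).
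\end{equation}

Let $D=\min_S\Delta+\Delta(y)+\Lambda/N$. By Lemma~\ref{lem:basic}, in the first run we may take $V=\min_S\Delta+\Delta(y)$. So~\eqref{eq:run} gives $\Delta_S(y')\le24rD\le D$. In the second run $y'\in S$, and we may take $V=\Delta_S(y')$. For this run~\eqref{eq:run} gives $A\le48rD$ and $\max_S\Gamma\le32rD$.

In the second run we also have $\|\zeta_t\|\le4r$. We can therefore apply~\eqref{eq:freed} to $\ip{\zeta_t}{w_*-z_t}$ with $\nu=r^{-1/2}$. Together with convexity, this gives
\[
\Delta(x)-\Gamma(w_*)\le\frac1N\sum_t\ip{\zeta_t}{w_*-z_t}\le\frac{4(A+V)}{\sqrt r}+\frac{\sqrt r\,\Lambda}N\le289\sqrt r\,D .
\]
We have used~\eqref{eq:freed} five times. Since $x\in S$ and $\Delta(y)\le1/N$, we have $D\le\Delta(x)+\epsilon$, and~\eqref{eq:good} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
By~\eqref{eq:good}, $\Gamma(w_*)+\alpha\epsilon\ge\Delta(x)/2\ge0$, so $w_*\in\K'$. Define a concave function on $\K_r$ by
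\[
\psi(z)=\max\{\Gamma(u)+\alpha\epsilon:\ u\in\K,\ \|u-z\|\le r\}.
\]
Then $\psi\ge0$ on $\K'_r$ and $\psi(w_*)\ge\Delta(x)/2$. Hence $\psi\ge\Delta(x)/(20d)$ on the convex set
\[
\mathcal M=\Big(1-\frac1{10d}\Big)\K'_r+\frac1{10d}\,w_*\ \subseteq\ \K_r .
\]
Suppose that $\Delta(x)>80d\alpha\epsilon$. At the centroid of $\K_r$, \eqref{eq:good} gives $\psi\le\alpha\Delta(x)+2\alpha\epsilon<\Delta(x)/(20d)$. So $\mathcal M$ misses the centroid, and lies on one side of a hyperplane through it. Gr\"unbaum's theorem~\cite{grunbaum} states that each side of a hyperplane through the centroid of a convex body holds at most a fraction $1-1/e$ of its volume. Thus
\[
\tfrac9{10}\vol(\K'_r)\le\vol(\mathcal M)\le(1-1/e)\vol(\K_r),
\]
and $\frac{10}9(1-1/e)<\frac34$.
\end{proof}

\section{Proof of Lemma~\ref{lem:loss}}

All nodes in this proof have depth $j$, and we write $\sigma_i=\sigma_{j,i}$. For $z\in\R^q$, define the affine functions $\ell^i_v$ and the convex functions $\phi_i$ by
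\[
\ell^i_v(z)=\frac{\|z\|^2-\|z-c^i_v\|^2}2+\frac{\sigma_i^2}{50},\qquad
\phi_i(z)=\max\Big\{\frac{\|z\|^2}2,\ \max_v\ell^i_v(z)\Big\}.
\]
Then set
\begin{align*}
H(p)&=\sum_i\phi_i(p^i), &
\ell_v(p)&=\sum_i\ell^i_v(p^i)+\kappa\big(16a_j^2-a_{j+1}\ip{E_{j+1}\xi_v}{p-c_v}\big),\\
f(p)&=\max\{H(p),\ \max_v\ell_v(p)\}, &
g(w)&=\min_p\Big\{f(p)+\frac12\|p-2w\|^2\Big\}.
\end{align*}
The function $g$ is the Moreau envelope of $f$ evaluated at $2w$, so it is convex and $4$-smooth. The minimizer $p(w)$ is characterized by $2w-p(w)\in\partial f(p(w))$, and $\nabla g(w)=2(2w-p(w))$. The gradient of $\ell_v$ is $s_v=c_v-\kappa a_{j+1}E_{j+1}\xi_v$, and $\|s_v-c_v\|_j\le\kappa/16$.

Let $x=\|p-c_v\|_j$. The last term of $\ell_v(p)$ lies between $16\kappa a_j^2(1-x)$ and $16\kappa a_j^2(1+x)$. Each difference $\phi_i(p^i)-\ell^i_v(p^i)$ is nonnegative and at least $\frac12\|p^i-c^i_v\|^2-\sigma_i^2/50$. Therefore, for $p\notin U_v$ and every value of $\xi_v$,
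\begin{equation}\label{eq:outside}
H(p)-\ell_v(p)\ge a_j^2\Big(\frac{x^2}2-\frac1{50}-16\kappa(1+x)\Big)\ge\frac{a_j^2}{250},
\end{equation}
where the last step uses $x>3/10$.

Now let $p\in U_v$. By (T2), $c^i_v$ is the unique point nearest to $p^i$ among the $i$th blocks of the centers. So $\partial\phi_i(p^i)$ lies in the segment from $p^i$ to $c_v^i$, and hence $\partial H(p)\subseteq U_v$. By~\eqref{eq:outside}, no $\ell_{v'}$ with $v'\ne v$ is active at $p$. Since $s_v\in U_v$, it follows that $\partial f(p)\subseteq U_v$. Every $w$ is the midpoint of $p(w)$ and a subgradient of $f$ at $p(w)$, so
\begin{equation}\label{eq:prox}
w\notin U_v\quad\Longrightarrow\quad p(w)\notin U_v .
\end{equation}
If moreover $x\le1/5$, then $\phi_i(p^i)=\ell^i_v(p^i)$ for all $i$. Thus $f=\ell_v$ on $\{p:\|p-c_v\|_j\le1/5\}$.

To prove (i), note that $p=2u-s_v$ has $\|p-c_v\|_j\le2/15+\kappa/16<1/5$. So $\nabla f(p)=s_v=2u-p$, which means that $p=p(u)$ and $\nabla g(u)=2s_v$.

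To prove (ii), let $\tilde g(w)=\min_p\{\ell_v(p)+\frac12\|p-2w\|^2\}$. This function is affine, lies below $g$, and equals $g$ at $u$. So it is the tangent of $g$ at $u$. For $w\notin U_v$, \eqref{eq:prox} and~\eqref{eq:outside} give $f(p(w))\ge\ell_v(p(w))+a_j^2/250$. Hence $g(w)\ge\tilde g(w)+a_j^2/250$.

To prove (iii), note that by~\eqref{eq:outside}, changing $\xi_v$ does not change $f$ outside the closed set $U_v$. By~\eqref{eq:prox}, $p(w)$ lies outside that set. So it still satisfies the optimality condition, and $\nabla g(w)$ is unchanged. \qed

\end{document}
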